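# A SHORT PROOF OF THE BĀRZDIŅŠ–SARKANS ENUMERATION THEOREM FOR ATTRIBUTE GRAMMARS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an unambiguous attribute grammar with conditions and one synthesized attribute over a finite domain, whose functions are given by tables. Bārzdiņš and Sarkans showed that a RAM can enumerate its language, finite or infinite, without repetitions. The setup time is linear in the size of the tables, and each word takes time linear in its length. We give a short self-contained proof, in which the enumeration is one loop and one queue of leftmost sentential forms. The proof covers chain productions and empty productions, with constants independent of the grammar.

## 1 Introduction

A search for an unknown formula is shorter if it never produces candidates that contradict what is already known. Bārzdiņš and Sarkans [1] proposed to express such knowledge by an attribute grammar. For example, take expressions in $x$ that have value 12 at $x=3$. They are described by the following grammar, with attribute domain $[0..20]$:

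$$
\begin{array}{lll}
S \leftarrow E & a_S \leftarrow a_E & a_S = 12\\
E \leftarrow (E+E) & a_E \leftarrow a_{E_1}+a_{E_2} & \\
E \leftarrow (E*E) & a_E \leftarrow a_{E_1}\cdot a_{E_2} & \\
E \leftarrow x & a_E \leftarrow 3 &
\end{array}
$$

The main theorem of [1] concerns unambiguous grammars of this kind with tabulated functions over a finite domain. After a linear setup, their words can be listed, each in time proportional to its length. The aim of this article is to prove that theorem more simply.

The idea is as follows. We arrange that every choice in a derivation is between a left and a right alternative, and that always going left ends in a word. Then every word but one is determined by the last place where its derivation goes right. So it suffices to visit every place of choice once, go right there, and go left from then on. Each visit gives a new word, and a place of choice can be stored as two pointers.

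Several ingredients come from earlier work. Splitting nonterminals by attribute value, completing a derivation by default choices, and keeping postponed alternatives in a queue all appear in [1]. Classifying solutions by where they deviate from a default goes back at least to Lawler [2]. The proof in [1] sorts alternatives by depth, maintains annotated and marked inference trees, and interleaves a separate queue for each accepted attribute value. We need none of these constructions. That proof also takes the time for printing a tree to be linear in the length of its word. With chain productions this needs an additional argument (see Section 3), which our proof includes.

For acyclic circuits of unions and products, and hence for finite languages, linear setup and output-linear delay were obtained by Amarilli, Bourhis, Jachiet and Mengel [3] and by Muñoz and Riveros [4]; see also [5]. These algorithms use a special index or a special shape for unions, together with nested enumeration for products. Our normal form is a variant of those in [3] and [6], computed by the marking procedure of [7]. Our shortcut over chains of unions is akin to the devices of [3] and [4], and to the path enumeration of Lohrey and Schmid [8]. For infinite languages, Piantadosi [9] decodes trees from integers, with cost measured by the size of the tree rather than the length of the word.

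What is offered here is a single traversal that handles unions, products and recursion together, and its short analysis. No result of the cited papers is used in the proof.

## 2 Main Theorem

An *attribute grammar* $G$ is a context-free grammar with start symbol $S$, together with a finite domain $D$ and the following data.

- Every terminal has a constant value in $D$ (a dummy value if it has no attribute).
- Every production $A\leftarrow B_1\dots B_k$, $k\ge 0$, has a partial function $f:D^k\to D$ and a condition $R\subseteq D$.

In an inference tree these functions compute the values of the nodes from the leaves upwards. The tree is *acceptable* if all values are defined and satisfy the corresponding conditions. The language $L(G)$ consists of the words of acceptable trees with root $S$. The grammar is *unambiguous* if no word has two such trees.

As in [1], algorithms run on a unit-cost RAM, and functions and conditions are given by tables. The table of $f$ has a row $(v_1,\dots,v_k,v)$ for every equality $f(v_1,\dots,v_k)=v$. Productions with empty tables are omitted. A condition is tested by one look-up. The *volume* $|G|$ is the total number of rows. We assume, with [1], that $|D|=O(|G|)$, and that symbols and values are numbered consecutively.

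Let $n$ be the total length of the productions and their function tables. In [1] a row is processed in constant time, that is, the length of productions is treated as bounded. Under this convention $n=O(|G|)$.

An enumeration $w_1,w_2,\dots$ has *setup time* $T$ and *$i$th step time* $T_i$ if $w_1$ is output within time $T+T_1$, and each later $w_i$ within time $T_i$ after $w_{i-1}$. In time bounds the empty word $\varepsilon$ counts as having length 1.

**Theorem 1.** *There is an algorithm which, given an unambiguous attribute grammar $G$ with one synthesized attribute over a finite domain and with conditions, outputs every word of $L(G)$ exactly once, in setup time $O(n)$ and $i$th step time $O(|w_i|)$. The constants do not depend on $G$. In particular, under the convention of [1] the setup time is $O(|G|)$.*

*Proof.* We first put the grammar into binary form. By a *system* we mean a grammar in which every nonterminal $X$ has one definition, of one of two kinds:

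- a *product* $X=YZ$;
- a *sum* $X=Y+Z$, offering a choice between the left summand $Y$ and the right summand $Z$.

A derivation records the side chosen at each sum. Terminals will be called *letters*.

**Lemma 2.** *In time $O(n)$ one can decide whether $\varepsilon\in L(G)$ and whether $L(G)$ has a nonempty word. If it has one, one can also construct, in time $O(n)$, a system with the following properties.*

*(a) Its start symbol $S_0$ derives exactly the nonempty words of $L(G)$, each by one tree.*

*(b) Its symbols are ordered so that both factors of a product, and the left summand of a sum, precede the symbol being defined.*

*Proof.* We make four linear-time transformations.

*1. Remove attributes.* For each production $A\leftarrow B_1\dots B_k$, consider the rows $(v_1,\dots,v_k,v)$ that have $v\in R$ and the correct constants in the terminal positions. For each of them create the production
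$$\langle A,v\rangle\leftarrow\langle B_1,v_1\rangle\dots\langle B_k,v_k\rangle ,$$
where a pair with a terminal stands for that terminal. Number the pairs that occur by radix sorting, and add $S_0\leftarrow\langle S,v\rangle$ for every such pair $\langle S,v\rangle$. Below the root $S_0$, the new trees are exactly the acceptable trees with their values written in. A tree determines its values, so every word of $L(G)$ has one new tree, and other words have none.

*2. Make the grammar binary.* Temporarily allow the symbols $\varepsilon$ and $\emptyset$, where $\emptyset$ derives nothing. Write a right-hand side $C_1\dots C_k$ as $C_1(C_2(\dots(C_k\,\varepsilon)))$. Write the list $r_1,\dots,r_m$ of right-hand sides of a nonterminal as $r_1+(r_2+(\dots+(r_m+\emptyset)))$, or as $\emptyset$ if $m=0$. Naming the subexpressions gives a system whose trees correspond one-to-one to the previous ones.

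The next two transformations use *marking from a set $M$*. Mark the symbols of $M$. Then repeatedly mark any product with both factors marked and any sum with at least one summand marked. By induction, this marks exactly the symbols that have a tree with all leaves in $M$. It takes linear time if, on marking a symbol, we inspect only the definitions containing it.

*3. Remove $\varepsilon$.* Marking from $\{\varepsilon\}$ finds the *nullable* symbols, those deriving $\varepsilon$, and so decides whether $\varepsilon\in L(G)$. Replace each product $X=YZ$ by $X=YZ+(Y'+Z')$, again naming subexpressions. Here $Y'=Y$ if $Z$ is nullable, $Z'=Z$ if $Y$ is nullable, and in the other cases they are $\emptyset$. Then replace $\varepsilon$ by $\emptyset$ everywhere.

Cutting the maximal subtrees that derive $\varepsilon$ off an old tree of a nonempty word gives a new tree of the same word. Every new tree with root $S_0$ arises in this way, since the omitted factors are nullable and can be put back. Hence (a) holds.

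*4. Order the symbols.* Mark from the set of letters. If $S_0$ stays unmarked, there is no nonempty word. Otherwise discard the unmarked symbols, which have no trees, and order the rest by time of marking. The factors of a product precede it. Every sum has a summand preceding it, which we write on the left. If the other summand was discarded, identify the sum with its left summand. One pass in the order of marking resolves these identifications. Each replaces a symbol by an earlier one and removes no choice, so both (a) and (b) hold. □

To finish the setup, compute for every symbol $X$, in the order (b), the shortcut
$$
t(X)=\begin{cases} t(Y) & \text{if } X=Y+Z,\\ X & \text{if $X$ is a letter or a product.}\end{cases}
$$
Thus $t(X)$ is the letter or product reached from $X$ by always choosing left summands.

Now consider the tree of all leftmost derivations. It may be infinite and is never built. Its nodes are labelled by pairs $(u,\beta)$, where $u$ is the word produced so far and $\beta$ is the string of symbols still to be processed. The root is $(\varepsilon,S_0)$, and a node $(u,\varepsilon)$ is a leaf carrying the word $u$. A node $(u,X\gamma)$ has

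- one child $(uX,\gamma)$, if $X$ is a letter;
- one child $(u,YZ\gamma)$, if $X=YZ$;
- a left child $(u,Y\gamma)$ and a right child $(u,Z\gamma)$, if $X=Y+Z$. Such a node is called a *fork*.

By (a), the leaves carry exactly the nonempty words of $L(G)$, each once.

Cut all edges from forks to their right children. The tree falls apart into disjoint paths, which we call *branches*. Each branch begins at the root or at the right child of a fork. Along a branch, a leading symbol is either consumed or replaced by earlier symbols. By induction on the order (b), it is therefore used up after finitely many moves. So every branch is finite and ends in a leaf, and our task is to follow every branch exactly once.

We use one first-in first-out queue and the following procedure.

> **Follow**$(u,\beta)$. While $\beta\neq\varepsilon$, write $\beta=X\gamma$ and do the following.
>
> 1. If $X$ is a sum, append $(u,\beta)$ to the queue.
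> 2. If $t(X)$ is a letter $a$, replace $(u,\beta)$ by $(ua,\gamma)$. If $t(X)$ is a product $YZ$, replace $(u,\beta)$ by $(u,YZ\gamma)$.
>
> When $\beta=\varepsilon$, output $u$.

One iteration skips the consecutive forks, if any, that begin at the current node, and then makes one more move along the branch. Hence, started at the beginning of a branch, Follow outputs the word at its end. It queues exactly those forks of the branch that are not left children of forks.

The algorithm is as follows.

*Initial step.* Output $\varepsilon$ if it belongs to $L(G)$. If $L(G)$ has a nonempty word, call Follow at the root.

*Iterative step.* While the queue is not empty, remove its first fork. If the left child of this fork is a fork, append that child to the queue. Then call Follow at the right child.

*Correctness.* We show, by induction on depth, that every fork $p$ is removed from the queue exactly once. There is only one occasion on which $p$ can be queued.

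- If $p$ is the left child of a fork $q$, it is queued when $q$ is removed.
- Otherwise it is queued when its branch is followed. This happens in the initial step if the branch begins at the root. If the branch begins at the right child of a fork $q$, it happens when $q$ is removed.

In both cases the fork $q$, if there is one, is a proper ancestor of $p$, and so is removed exactly once. Thus $p$ is queued exactly once. Only finitely many entries precede it and every step terminates, so it is also removed exactly once. It follows that every branch is followed exactly once, and every word is output exactly once.

*Time.* Store $\beta$ and the reversal of $u$ as singly linked lists whose cells are shared and never modified. A queue entry is then two pointers. Forming a child takes constant time, and so does an iteration of Follow.

Suppose that a call of Follow outputs $w$. At most $|w|$ of its iterations handle a letter, and each of these shortens $\beta$ by one. Every other iteration lengthens $\beta$ by one. Since $\beta$ starts nonempty and ends empty, there are fewer iterations of the second kind than of the first. So there are fewer than $2|w|$ in total. Reversing and printing $u$ takes time $O(|w|)$ as well. Every iterative step consists of constant work and one such call, which proves the bound. □

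Several attributes are handled by the observation made in [1]. Attributes are *independent* if each has its own functions and conditions, which do not involve the others. Let $G_j$ be the grammar with only the $j$th attribute kept.

**Corollary 3.** *Fix $k$, and let the length of productions be bounded. The language of an unambiguous grammar with conditions and $k$ independent synthesized attributes over finite domains, given by tables as above, can be enumerated without repetitions in setup time $O(|G_1|\cdots|G_k|)$ and $i$th step time $O(|w_i|)$.*

*Proof.* Regard the $k$ values as one vector, and test conditions coordinatewise. A row for a production is now a $k$-tuple of its rows in $G_1,\dots,G_k$. So the new tables and the new domain have size $O(|G_1|\cdots|G_k|)$ and can be written down in that time. Apply Theorem 1. □

## 3 Examples

In both examples the attribute is constant, so we omit it.

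The first example is the infinite language of prefix expressions given by $E\leftarrow x$ and $E\leftarrow fEE$. A suitable system is
$$E=x+P,\qquad P=fQ,\qquad Q=EE,$$
with the order $x,f,E,Q,P$ and with $t(E)=x$. The algorithm begins as follows.

| Fork removed | Forks queued | Output |
|---|---|---|
| none (initial step) | $(\varepsilon,E)$ | $x$ |
| $(\varepsilon,E)$ | $(f,EE),\ (fx,E)$ | $fxx$ |
| $(f,EE)$ | $(ff,EEE),\ (ffx,EE),\ (ffxx,E)$ | $ffxxx$ |
| $(fx,E)$ | $(fxf,EE),\ (fxfx,E)$ | $fxfxx$ |

The second example shows why the shortcut $t$ is needed. For $m\ge3$, take the start symbol $A_m$ and the productions
$$A_1\leftarrow a,\qquad A_i\leftarrow A_{i-1},\qquad A_i\leftarrow b_iA_{i-1}\qquad(2\le i\le m).$$
The grammar is unambiguous, but the tree of the one-letter word $a$ has $m$ nonterminal nodes. Traversing inference trees therefore does not give step time $O(|w_i|)$ with a constant independent of the grammar.

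In the system $A_i=A_{i-1}+P_i$, $P_i=b_iA_{i-1}$, with $A_1$ identified with $a$, we have $t(A_m)=a$. The initial step outputs $a$ at once and queues only the first of the $m-1$ forks on its branch. The others are queued one at a time by later steps, each of which has its own word to output.

## 4 Conclusion

After a routine normalization, the theorem of Bārzdiņš and Sarkans reduces to one observation: apart from the first word, the nonempty words correspond one-to-one to the forks in the tree of leftmost derivations. A queue reaches every fork, and one shortcut per symbol makes the cost of a fork proportional to the length of its word. As in [1], the queue may grow without bound. We have not considered the refinement for monotonic attributes stated as Theorem 4 of [1].
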